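# Minimax rates for Cox regression with failure indicators missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cox model is studied when failure indicators are missing at random. The probability of observing an indicator is unknown, bounded away from zero, and $\alpha$-Hölder in time and covariates. The covariate is time-independent and is either binary ($d=0$) or has a bounded density on $[0,1]^d$. The baseline and censoring hazards are bounded, the baseline has its integral bounded below, and neither need be smooth. The minimax exponent for the regression parameter is determined for every $\alpha$ and $d$. Root-$n$ estimation is possible exactly when $\alpha\ge(d+1)/2$. Below this threshold the rate is $n^{-3\alpha/(2\alpha+2)}$ for $d=0$, is $n^{-(\alpha+1)/(d+2+1/\alpha)+o(1)}$ for $1<\alpha<(d-1)/2$, and is $n^{-2\alpha/(2\alpha+d+1)}$ otherwise. One estimating function, tuned with knowledge of the class, attains all these rates. For $d=0$ and $\alpha<1/2$, the hazard ratio can be estimated polynomially faster than the cumulative baseline hazard.

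## 1. Introduction

Consider $n$ independent subjects followed over $[0,1]$, each with a covariate $Z$, a failure time $T$, a censoring time $C$ and a withdrawal time $C^*$. Given $Z=z$, the three times are independent with hazards $\lambda(t,z)$, $\mu(t,z)$ and $\mu^*(t,z)$. The first follows the Cox model [2],

$$\lambda(t,z)=\lambda_0(t)e^{\beta_0'z}.\tag{1.1}$$

We record $Z$, the time $X=T\wedge C\wedge C^*\wedge1$, and whether follow-up ended in an *event*, meaning that $X=T\wedge C$. The failure indicator $\delta=1_{(T\le C)}$ of an event is seen only if the event is *verified*, which we denote by $\xi=1$. The indicators are missing at random: among events,

$$P(\xi=1\mid X,Z,\delta)=\pi(X,Z)\tag{1.2}$$

for an unknown function $\pi$. This includes the two types of missingness distinguished by Gijbels, Lin and Ying [5].

**Example 1.** (Type I missingness). A device stops when either of two parts breaks, and $\mu^*=0$. Whether it is opened to find the broken part depends on its age and operating conditions.

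**Example 2.** (Type II missingness). Here $T$ is the time to death from the disease under study, $C$ is the time to death from other causes, and $C^*$ is the time to loss of contact. The chance of an autopsy depends on when the patient died and on the patient's characteristics.

For constant $\pi$, root-$n$ estimators of $\beta_0$ that need no model for $\mu$ are given in [5]; see also [12]. The closing discussion of [5] states that dependence of $\xi$ on the data requires modelling the missing process. Later work under (1.2) has modelled the competing cause or the failure indicator [6, 11], combined working models for the indicator and for $\pi$ [4], or used kernel estimates [10]. Efficient one-sample estimation is treated in [16]. We ask how much must be assumed about $\pi$ if the censoring hazard, the baseline hazard and the covariate density are to stay free of smoothness conditions, as they are with complete data. We also ask what accuracy remains possible when less is assumed.

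The closest minimax results concern other models. For the mean of an outcome missing at random, with nuisance smoothness indices $\alpha_1,\alpha_2$ in dimension $D$, the lower bound of [14] has exponent $2(\alpha_1+\alpha_2)/(2\alpha_1+2\alpha_2+D)$. The higher-order estimators of [13] use smoothness of the design density. For a constant variance under rough design, [1] and [3] correct close pairs of observations by polynomial interpolation, and [1] proves that the resulting exponent is optimal. Analogous results for conditional treatment effects are in [9]. These results do not settle the present problem. Time is here both an outcome and an argument of $\pi$, its density is constrained by (1.1), and a rough $\lambda_0$ has to be eliminated.

We show that the minimax exponent for an $\alpha$-Hölder $\pi$, under the boundedness conditions of Section 2, is

$$r=\begin{cases}\min\left\{\dfrac12,\dfrac{3\alpha}{2\alpha+2}\right\},&d=0,\\[2mm] \dfrac{\alpha+1}{d+2+1/\alpha},&1<\alpha<\dfrac{d-1}2,\\[2mm] \min\left\{\dfrac12,\dfrac{2\alpha}{2\alpha+d+1}\right\},&\text{otherwise.}\end{cases}\tag{1.3}$$

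Here $d$ is the number of continuous covariates, and $d=0$ denotes the two-sample problem. We call the second case the *intermediate range*.

The next section states the result and constructs the estimator. Section 3 proves the lower bounds for continuous covariates. Section 4 treats the two-sample problem and its cumulative baseline hazard, and Section 5 discusses the scope of the results.

## 2. Cox regression under an unknown missing mechanism

Let $\alpha>0$ and $k=\lceil\alpha\rceil$. The norm $\|g\|_\alpha$ is the sum of the supremum norms of the derivatives of $g$ of order less than $k$ and the $(\alpha-k+1)$-Hölder seminorms of those of order $k-1$. When $d=0$, it is computed in $t$ and maximized over $z$, and $dz$ denotes counting measure. Fix $K\ge10$.

*Boundedness conditions.*

(a) If $d\ge1$, $Z$ has a density $f\le K$ on $[0,1]^d$. If $d=0$, $Z\in\{0,1\}$ and $f(z)=P(Z=z)\ge1/K$.

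(b) $|\beta_0|\le K$. The functions $\lambda_0,\mu,\mu^*$ are measurable with values in $[0,K]$, and $\int_0^1\lambda_0\ge1/K$.

(c) $\pi\ge1/K$ and $\|\pi\|_\alpha\le K$.

Let $\mathcal R_n=\inf_{\hat\beta}\sup(E|\hat\beta-\beta_0|^2)^{1/2}$, the supremum being over all laws satisfying (1.1), (1.2) and (a)–(c). Throughout, $n$ is large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(\alpha,d,K)$, and on $\eta$ where it appears.

**Theorem 2.1.** *Let $r$ be given by (1.3). Outside the intermediate range, $\mathcal R_n\asymp n^{-r}$. Inside it, $n^{-r-\eta}\lesssim\mathcal R_n\lesssim n^{-r}$ for every $\eta>0$. In particular, $\mathcal R_n\lesssim n^{-1/2}$ if and only if $\alpha\ge(d+1)/2$. The same statements hold if $\mu^*$ is known to vanish.*

**Remarks.** (1) Verified failures, verified events and all events have the observable hazards $A=\pi\lambda$, $V=\pi(\lambda+\mu)$ and $H=\lambda+\mu$. Hence $AH=\lambda V$, a quadratic identity free of $\pi$ and $\mu$. With two samples, eliminating $\lambda_0$ turns it into the cubic identity

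$$A_1H_1V_0=e^{\beta_0}A_0H_0V_1.\tag{2.1}$$

There are about $n^3\tau^2$ triples of events within time $\tau$ of each other. Balancing $(n^3\tau^2)^{-1/2}$ against the bias $\tau^\alpha$ explains the first line of (1.3).

(2) The last line of (1.3) is formally the exponent of [14] with $\alpha_2=0$ and $D=d+1$. For $\alpha>1$, regarding time as one more rough design coordinate, as in [9], would suggest the exponent $(\alpha+1)/(d+3)$. The true exponent is larger whenever $1<\alpha<(d+1)/2$, because a subject at risk is observed over a whole interval of time.

Theorem 2.1 follows from Theorems 2.2, 3.1, 3.2 and 4.1. We begin with the estimator. Put $\rho=n^{-r}$ and

$$\tau=\rho^{1/\alpha},\qquad\sigma=\tau\wedge\rho,\qquad h=\tau\vee n^{-1/d}.$$

Let $\varepsilon=\tau^\alpha h^{1-\alpha}$ in the intermediate range and $\varepsilon=\tau$ otherwise. Round these four lengths down to powers of two. Divide time into windows $I$ of length $\tau$, and these into intervals $J$ of length $\sigma$, with left endpoints $t_I$ and $t_J$. Divide the covariate space into $h$-cubes, and these into $\varepsilon$-cubes. When $d=0$, set $h=\varepsilon=1$ and let the cubes be the two points.

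We always have $nh^d\gtrsim1$. Substitution in (1.3) gives

$$\varepsilon^{\alpha\wedge1}h^{(\alpha-1)_+}+\tau h^\alpha\lesssim\rho\quad\text{if }d\ge1,\tag{2.2}$$

$$n\sigma\gtrsim1\quad\text{and}\quad n^2\varepsilon^d\tau\gtrsim\rho^{-2},\quad\text{unless }d=0\text{ and }\alpha<1/2.\tag{2.3}$$

To check (2.2) for $\alpha>1$, note that $h=\tau$ outside the intermediate range. Inside it, $h\asymp n^{-1/d}$ and $r(1-1/\alpha)<\alpha/d$.

Draw $k+4$ independent Poisson numbers with mean $n_0=n/(2k+8)$ and take disjoint samples of these sizes. If their total exceeds $n$, set $\hat\beta=0$. This has exponentially small probability, so we may analyse independent Poisson samples. Two are *evaluation* samples and the others are *training* samples.

Assign the subjects of a training sample independently and uniformly to $B=\lceil nh^d\rceil$ batches. A *unit* consists of the subjects of one batch whose covariates lie in one $h$-cube, listed in random order. Let $m_0$ be the dimension of the space of polynomials of degree less than $k$ in $d$ variables. A unit is *active* in $I$ if the following hold.

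- It has exactly $1+km_0$ members, which we regard as a subject $0$ followed by $k$ groups of size $m_0$.
- In each group, the Vandermonde determinant of the covariates, rescaled to the unit cube, has absolute value at least $c_0$.
- All members are at risk at $t_I$.

The zero set of a nonzero polynomial is null. We can therefore fix $c_0>0$ so that a group drawn from any density bounded by $K^2$ on the unit cube passes the determinant test with probability at least $1/2$. For $m_0=1$ the determinant is one.

Let $N_i$ count the verified failure of subject $i$, and let $Y_i(t)=1_{(X_i\ge t)}$. Then $N_i$ has intensity $Y_i(t)\kappa(t,Z_i)\lambda_0(t)$, where $\kappa=\pi e^{\beta_0'z}$. In an active unit, let $\ell_i$ be the Lagrange polynomial of subject $i$ within its group. Let $\Gamma(t)$ be the first group whose members are all at risk at $t$, or the empty set if there is none. Define

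$$d\tilde N(t,z)=dN_0(t)+\sum_{i\in\Gamma(t)}\{\ell_i(z)-Y_0(t)\ell_i(Z_0)\}\,dN_i(t).\tag{2.4}$$

This adapts the corrected close pairs of [1, 3] to counting processes. The spare groups and the factor $Y_0$ compensate for subjects who leave during the window. For bounded $\psi$, put

$$\hat w_I(z)=\frac{(h/\varepsilon)^d}{B}\sum1,\qquad\hat A_I(z;\psi)=\frac{(h/\varepsilon)^d}{B}\sum\frac1\tau\int_I\psi(t)\,d\tilde N(t,z).$$

Both sums run over the units active in $I$ whose subject $0$ lies in the $\varepsilon$-cube of $z$.

Let $\phi_I(t)$ have components $\phi_{Ij}(t)=\{(t-t_I)/\tau\}^{j-1}$, $1\le j\le k$. Let $\hat G_I$ be the matrix whose $j$th row is $\int\hat A_I(z;\phi_{Ij}\phi_I')\,dz$, computed from the $j$th training sample. For $J\subset I$ and bounded $g$, define

$$U_J(g)=\phi_I(t_J)'\operatorname{adj}(\hat G_I)\,U_J^0(g),\qquad U_J^0(g)=\frac1{n_0\sigma}\sum_ig(Z_i)\hat A_I(Z_i;\phi_I),$$

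$$W_J(g)=\frac1{n_0\sigma}\sum_i\xi_ig(Z_i)\hat w_I(Z_i),$$

where adj denotes the adjugate. The two sums run over the events in $J$ of the first and second evaluation samples, respectively. They use the two remaining training samples, one each. The estimating function is

$$S(\beta)=\sigma\sum_J\left\{U_J(z)\,W_J(e^{\beta'z})-U_J(1)\,W_J(ze^{\beta'z})\right\}.\tag{2.5}$$

**Theorem 2.2.** *Let $\hat\beta$ minimize $|S(\beta)|$ over $|\beta|\le K$. Then $E|\hat\beta-\beta_0|^2\lesssim n^{-2r}$, uniformly under (a)–(c).*

**Remarks.** (1) The adjugate performs polynomial fitting in time with respect to a weight proportional to the unknown, rough $\lambda_0$. It is multilinear in independent rows, so estimating that weight causes no nonlinear bias.

(2) Averaging $\hat\beta$ over the auxiliary randomization gives a nonrandomized estimator with the same bound.

*Proof of Theorem 2.2.* We use Lemma 1, given at the end of the section. Write $w_I=E\hat w_I$, and set

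$$\bar\kappa_I(t)=\int w_I(z)\kappa(t,z)\,dz,\qquad G_I=\frac1\tau\int_I\phi_I\phi_I'\bar\kappa_I\lambda_0\,dt.$$

By the lemma, $E\hat G_I=G_I+O(\rho)$. Independence of the rows gives $E\operatorname{adj}\hat G_I=\operatorname{adj}G_I+O(\rho)$. Moreover $\bar\kappa_I\gtrsim1$ and $\|\bar\kappa_I\|_\alpha\lesssim1$. Taylor's theorem therefore provides a vector $a_I(z)$ with $\kappa(t,z)/\bar\kappa_I(t)=\phi_I(t)'a_I(z)+O(\rho)$ on $I$. Consequently

$$\phi_I(t_J)'\operatorname{adj}(G_I)\,\frac1\tau\int_I\phi_I(t)\kappa(t,z)\lambda_0(t)\,dt=c_J\kappa(t_J,z)+O(\rho),$$

where $c_J=\det G_I/\bar\kappa_I(t_J)\ge0$. This does not require $G_I$ to be invertible.

Let $e_J(z)$ be the joint density of event time and covariate, averaged over $J$. Put $m_J(z)=w_I(z)e_J(z)\pi(t_J,z)$, a bounded function. Since $\pi$ varies by $O(\rho)$ over $J$,

$$EU_J(g)=c_J\int ge^{\beta_0'z}m_J\,dz+O(\rho),\qquad EW_J(g)=\int gm_J\,dz+O(\rho).$$

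Thus $ES(\beta)=\bar S(\beta)+O(\rho)$ uniformly in $|\beta|\le K$, where

$$\bar S(\beta)=\sigma\sum_Jc_J\iint(z-y)e^{\beta_0'z+\beta'y}m_J(z)m_J(y)\,dz\,dy.$$

Clearly $\bar S(\beta_0)=0$. Symmetrization in $(z,y)$ and the mean value theorem give

$$(\beta_0-\beta)'\bar S(\beta)\gtrsim\sigma\sum_Jc_J\iint\{(\beta_0-\beta)'(z-y)\}^2m_J(z)m_J(y)\,dz\,dy.\tag{2.6}$$

Call $J\subset I$ good if the averages of $\lambda_0$ over $I$ and $J$ are at least $1/(2K)$ and $1/(4K)$, respectively. By (b), the good intervals have total length $\gtrsim1$. A polynomial of fixed degree with unit coefficient vector is small only on a set of uniformly small measure. Since $\lambda_0\le K$, this shows that $c_J\gtrsim1$ for good $J$.

For such $J$ we also have $e_J\gtrsim f$, so $\int m_J\gtrsim1$ by Lemma 1(i). If $d\ge1$, the bounded function $m_J$ cannot concentrate near a hyperplane. If $d=0$, it is bounded below at both points. In either case (2.6) yields

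$$|\bar S(\beta)|\gtrsim|\beta-\beta_0|.\tag{2.7}$$

We turn to the variance. Expand $S(\beta)=\sum_j\beta^jS_j/j!$ over multi-indices, where $S_j$ has the monomial $z^j$ in place of $e^{\beta'z}$. Each coordinate of $S_j$ is a sum of boundedly many expressions $\sigma\sum_Ja_J\prod_l\zeta_{l,J}$ with bounded constants $a_J$. The factors are $k-1$ entries from distinct rows of $\hat G_I$, a coordinate of $U^0_J(g)$, and $W_J(\tilde g)$, with $|g|,|\tilde g|\le1$. They are independent processes in $J$ and have bounded means.

Given the training samples, the evaluation sums over distinct intervals are independent. Hence, by Lemma 1(iii), the covariance of each factor between $J\subset I$ and $J'\subset I'$ is bounded in absolute value by a multiple of

$$n^{-1}+(n\tau)^{-1}1_{(I=I')}+v\,1_{(J=J')}.$$

Here $v=0$ for entries of $\hat G_I$, while for the other two factors $v$ equals

$$v_U=\frac1{n\sigma}\Big(1+\frac1{n\varepsilon^d\tau}\Big),\qquad v_W=\frac1{n\sigma}\Big(1+\frac1{n\varepsilon^d}\Big).$$

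If independent factors with bounded means have covariances bounded by $b_l$, their product has covariance $O\{\prod(1+b_l)-1\}$.

Under (2.3), all these bounds except possibly that for $U_J^0$ are $O(1)$, and $v_W\le v_U$. Summation over $J,J'$ gives a variance $\lesssim n^{-1}+\sigma v_U\lesssim\rho^2$. In the remaining case, $d=0$ and $\alpha<1/2$, we have $k=1$ and $\sigma=\tau\le1/n$. The covariance of the product is then $O(n^{-1})$ for $J\ne J'$ and $O\{(n\tau)^{-3}\}$ for $J=J'$. The variance is $\lesssim n^{-1}+(n^3\tau^2)^{-1}\lesssim\rho^2$.

These bounds are uniform in $j$, and $\sum_jK^{|j|}/j!<\infty$. Therefore $E\sup_\beta|S(\beta)-\bar S(\beta)|^2\lesssim\rho^2$. Since $|\bar S(\hat\beta)|\le2\sup_\beta|S(\beta)-\bar S(\beta)|$, the result follows from (2.7). □

**Lemma 1.** *The following hold uniformly over nonrandom $\psi$ and $g$ bounded by one, which may depend on the window.*

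(i) *$w_I\lesssim1$, $\int w_I\gtrsim1$ and $\int w_If\gtrsim1$. If $d=0$, then $w_I\gtrsim1$.*

(ii) *$E\hat A_I(z;\psi)=w_I(z)\,\tau^{-1}\int_I\psi(t)\kappa(t,z)\lambda_0(t)\,dt+O(\rho)$.*

(iii) *$E\hat w_I(z)^2\lesssim1+(n\varepsilon^d)^{-1}$ and $E\hat A_I(z;\psi)^2\lesssim1+(n\varepsilon^d\tau)^{-1}$. Any two statistics of the form $\int g\hat w\,dz$ or $\int g\hat A\,dz$, computed in windows $I$ and $I'$, have covariance $O\{n^{-1}+(n\tau)^{-1}1_{(I=I')}\}$.*

*Proof.* Let $f_h$ and $f_\varepsilon$ be the averages of $f$ over the $h$-cubes and $\varepsilon$-cubes. The units are independent, and their sizes are Poisson with means $\asymp f_h$. A unit has a member in a given $\varepsilon$-cube with probability $O\{(\varepsilon/h)^d\}$, so $w_I\lesssim1$.

Where $f_h\ge1/K$, the choice of $c_0$ and the boundedness of the hazards give $w_I\gtrsim f_\varepsilon$. This region contains both points if $d=0$, and it has probability at least $1-1/K$ in general. The integrals of $f_\varepsilon f$ and $f_\varepsilon^2$ over it agree, so the Cauchy–Schwarz inequality completes (i).

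For (ii), condition on the covariates and the history of an active unit up to $t_I$. The coefficients in (2.4) are predictable. When $\Gamma(t)$ is nonempty, let $\Delta_t$ be the polynomial interpolant of $\kappa(t,\cdot)$ on $\Gamma(t)$, minus $\kappa(t,\cdot)$. The compensator of $\tilde N$ then has density

$$\lambda_0(t)\{\kappa(t,z)+\Delta_t(z)-Y_0(t)\Delta_t(Z_0)\}.$$

If $d=0$, then $\Delta_t=0$. Otherwise the Lagrange polynomials are bounded and have gradients $O(1/h)$. Taylor's theorem gives $|\Delta_t|\lesssim h^\alpha$, and $|\nabla\Delta_t|\lesssim h^{\alpha-1}$ if $\alpha>1$. If $\alpha\le1$, the interpolant is constant. In both cases

$$|\Delta_t(z)-\Delta_t(Z_0)|\lesssim\varepsilon^{\alpha\wedge1}h^{(\alpha-1)_+}.$$

The conditional probability that $Y_0(t)=0$ is $O(\tau)$. The probability that $\Gamma(t)$ is empty is $O(\tau^k)=O(\rho)$, and the density is bounded on that event. Now (2.2) proves (ii).

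For (iii), the term $\tau^{-1}\int_I\psi\,d\tilde N$ is $O(\chi_I)$, where $\tau\chi_I$ indicates that some member of the unit has an event in $I$. Given the covariates of a unit of size $1+km_0$, we have $E\chi_I\lesssim1$ and $E\chi_I\chi_{I'}\lesssim1+\tau^{-1}1_{(I=I')}$. Summing variances over the $B$ units of an $h$-cube gives the pointwise bounds. Finally, there are $O(n)$ units, and each contributes $O(1/n)$ or $O(\chi_I/n)$ to an integrated statistic. This gives the covariance bound. □

## 3. Lower bounds with continuous covariates

From now on $\mu^*=0$. Write $R(t,z)=f(z)P(X\ge t\mid Z=z)$ and $\dot R=\partial R/\partial t$. Let $z^{(1)}$ be the first coordinate of $z$, and take $\beta_0=(\theta,0,\dots,0)'$. The density $q$ of one observation is determined by the densities of verified failures, verified events, all events and survivors. We record these as

$$q_\theta(\kappa,R)=\big(\kappa\lambda_0R,\ -e^{-\theta z^{(1)}}\kappa\dot R,\ -\dot R,\ R(1,\cdot)\big).\tag{3.1}$$

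The densities of verified censorings and unverified events are differences of these components.

Each lower bound compares two priors, one with $\theta=0$ and one with $\theta=\theta_n$. We allow $\int f\in[1/2,2]$, provided the normalized law satisfies (a)–(c). A Poisson process with intensity $4nq$ supplies $n$ independent observations from the normalized law with probability tending to one. Hence, by the usual testing argument ([15], Chapter 2), $\mathcal R_n\gtrsim\theta_n$ whenever the two Poisson mixtures have squared Hellinger distance $d_H^2\le1/4$. This distance is subadditive over independent cells. Within a cell we bound it by Lemma 2, given at the end of the section.

The *core* of a cube is the concentric cube of half its volume.

**Theorem 3.1.** *For every $d\ge0$, $\mathcal R_n\gtrsim n^{-1/2}$. If $d\ge1$ and $\alpha<(d+1)/2$, then $\mathcal R_n\gtrsim n^{-2\alpha/(2\alpha+d+1)}$.*

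*Proof.* For the first bound, take $f$ uniform, $\pi=1/2$, $\lambda_0=1$ and $\lambda+\mu=3$. The squared Hellinger distance between the laws of one observation at $0$ and $\theta$ is $O(\theta^2)$.

For the second, let $1/\tau=\lceil n^{2/(2\alpha+d+1)}\rceil$ and $\theta_n=c\tau^\alpha$, with $c$ small. A cell is the product of a time window and a covariate cube, both of side $\tau$. Let $f=2$ on the cores and $\lambda_0=1$ on the middle halves of the windows, both being zero elsewhere.

Choose a smooth $1$-periodic function $u$ that vanishes near the integers, with $|\dot u|\le1/2$ and $\dot u=1/4$ on $[1/4,3/4]$. Put $u_\tau(t)=\tau u(t/\tau)$ and $R_0=fe^{-3t}$. Under both priors, draw an independent random sign $\zeta$ for each cell and set

$$R=R_0(1+\zeta u_\tau).$$

The total hazard $-\dot R/R$ lies in $[2,4]$, and $\mu$ is obtained by subtracting $\lambda$. Under the first prior, $\pi=1/2$. Under the second,

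$$\pi=\tfrac12+b\,(\zeta-u_\tau+\dot u_\tau/3),\qquad b=6(e^{-\theta_nz^{(1)}}-1)\chi.$$

Here $\chi$ is a rescaled smooth cutoff, supported inside the cell and equal to one where $f\lambda_0>0$. Since $\|\pi-1/2\|_\alpha\lesssim c$, conditions (a)–(c) hold.

Averaging over $\zeta$ under the second prior gives

$$E(\pi R)=R_0(\tfrac12+b\dot u_\tau/3),\qquad E(-\pi\dot R)=\tfrac32R_0.$$

The first expression equals $e^{-\theta_nz^{(1)}}R_0/2$ wherever $\lambda_0>0$. Thus $Eq$ is the same under the two priors. For each sign, the two values of $q$ differ by $O(\theta_n)$ and are bounded above and below on their common support. Lemma 2, with $m\asymp n\tau^{d+1}\lesssim1$, gives

$$d_H^2\lesssim\tau^{-d-1}m^2\theta_n^2\lesssim c^2.\qquad\square$$

**Theorem 3.2.** *If $1<\alpha<(d-1)/2$, then $\mathcal R_n\gtrsim n^{-r-2\eta}$ for every $\eta\in(0,1)$.*

**Remark.** The idea of matching design-weighted moments through truncated interpolation polynomials is due to Aronow and Lopatto [1]. The additional device here is to use two time scales. Well-separated covariates are handled by perturbations spread over the whole follow-up. Close covariates are handled by perturbations localized in time, whose error is visible only when two observation times also nearly coincide. This produces the term $1/\alpha$ in (1.3).

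*Proof of Theorem 3.2.* Put $\lambda_0=1$, $p_0=\lceil1/\eta\rceil+1$ and

$$\theta_n=n^{-r-2\eta},\qquad\tau=n^{-r/\alpha},\qquad1/h=\lceil n^{(1+\eta)/d}\rceil,\qquad L=n^{r-\alpha/d}.$$

In the intermediate range $\alpha/d<r<1/2$, and

$$\tau L^{-d}=n^{2r-1},\qquad\tau^{1-\alpha}\le h^{-\alpha},\qquad L^\eta(Lh^{-\alpha}+\tau^{-\alpha})\lesssim n^{r+\eta}.\tag{3.2}$$

A cell now consists of all observations whose covariate lies in the core of a given $h$-cube $Q$. We set $f=0$ outside the cores. Let $\chi(z)$ be a rescaled smooth cutoff, supported inside $Q$ and equal to one on its core. Define

$$|a|_\tau=\|a\|_\infty+\sum_{j=1}^k\tau^{j-1}\|a^{(j)}\|_\infty,\qquad\|R\|_*=\inf\sum_l|a_l|_\tau\|g_l\|_\infty,$$

where the infimum is over finite representations $R(t,z)=\sum_la_l(t)g_l(z)$ on the core. Note that $|R|+|\dot R|\le\|R\|_*$.

A *state* is a pair $s=(\kappa,R)$ with $\kappa=1/2$ outside the support of $\chi$. The distance between two states is $\|\kappa-\tilde\kappa\|_\alpha+\|R-\tilde R\|_*$. A state is *admissible* if it is within a small constant $c_*$ of $s_0=(1/2,2e^{-3t})$.

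For $0\le\theta\le\theta_n$, any choice of admissible states in the cubes defines

$$f=R(0,\cdot),\qquad\pi=\kappa e^{-\theta z^{(1)}},\qquad\mu=-\dot R/R-e^{\theta z^{(1)}}.$$

After normalization these satisfy (a)–(c), and $q_\theta(s)$ is bounded above and below on the cell. Norms without subscripts are $L^2$ norms for the uniform probability on the cell and its powers.

Lemma 3 below associates with each admissible $s$ a finitely supported signed measure $\nu_s$ on states within $c_*/p_0$ of $s$. It has total mass zero and total variation at most $M\asymp n^{r+\eta}$, and

$$\Big\|\int q_\theta^{\otimes p}\,d\nu_s-\partial_\theta q_\theta(s)^{\otimes p}\Big\|^2\lesssim n^{2r-1+\eta}\qquad(1\le p\le p_0,\ 0\le\theta\le\theta_n).\tag{3.3}$$

We convert these signed measures into priors. Form a finite tree of depth $p_0$ with root $s_0$, in which the children of $s$ are new nodes carrying the support points of $\nu_s$. Every node carries an admissible state. Define a matrix $\mathsf A$ on the nodes by letting row $s$ be $\nu_s$, with zero rows at depth $p_0$. Let $|\mathsf A|$ be its entrywise absolute value, and let $e_0$ be the unit row vector at the root. Define a probability vector $\Pi_0$ and vectors $\Pi_\theta$ by

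$$\Pi_0\propto e_0\sum_{j=0}^{p_0}(2\theta_n|\mathsf A|)^j,\qquad\Pi_\theta=\Pi_0e^{-\theta\mathsf A}.$$

Since $|\mathsf A|^{p_0+1}=0$, we have $\theta_n\Pi_0|\mathsf A|\le\Pi_0/2$ entrywise. Therefore $|\Pi_\theta-\Pi_0|\le(e^{1/2}-1)\Pi_0$ for $\theta\le\theta_n$. The rows of $\mathsf A$ sum to zero, so $\Pi_\theta$ is a probability vector. Its mass at depth $p_0$ is at most $2(2\theta_nM)^{p_0}\lesssim n^{-1}$. Furthermore,

$$\frac d{d\theta}\sum_s\Pi_\theta(s)q_\theta(s)^{\otimes p}=\sum_s\Pi_\theta(s)\big\{\partial_\theta q_\theta(s)^{\otimes p}-(\mathsf Aq_\theta^{\otimes p})(s)\big\}.$$

By (3.3), the right side has squared norm $O(n^{2r-1+\eta})$.

Use $\Pi_0$ at $\theta=0$ and $\Pi_{\theta_n}$ at $\theta=\theta_n$, independently over the cubes. Integration in $\theta$ gives $\|\Delta_p\|^2\lesssim n^{-1-3\eta}$ for $p\le p_0$, in the notation of Lemma 2. There are $O(n^{1+\eta})$ cells, each with $m\asymp nh^d\asymp n^{-\eta}$. Hence

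$$d_H^2\lesssim n^{1+\eta}\{n^{-1-3\eta}+n^{-\eta(p_0+1)}\}\to0.\qquad\square$$

The first of the two lemmas is a standard type of moment comparison for Poisson mixtures.

**Lemma 2.** *Consider two priors on functions $q$ from a probability space into $[c_1,c_2]$, where $c_1>0$, and let $m\le c_3$. Let $\Delta_p$ be the difference of the prior means of $q^{\otimes p}$. The two mixtures of Poisson processes with intensity $mq$ satisfy*

$$d_H^2\le c_4\sum_{p\ge1}\frac{(c_4m)^p}{p!}\|\Delta_p\|^2,$$

*where $c_4$ depends only on $c_1,c_2,c_3$.*

*Proof.* On configurations of $j$ points, take as reference $m^j/j!$ times the product measure. Each mixture has density $E(e^{-m\int q}q^{\otimes j})\ge e^{-mc_2}c_1^j$. Expanding the exponential shows that the difference of the two densities has norm at most $\sum_lm^l\|\Delta_{j+l}\|/l!$. By the Cauchy–Schwarz inequality,

$$d_H^2\le e^{m(c_2+1)}\sum_{j,l}\frac{(m/c_1)^jm^l}{j!\,l!}\|\Delta_{j+l}\|^2.$$

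Collect the terms with $j+l=p$, and note that $\Delta_0=0$. □

**Lemma 3.** *For every admissible state $s=(\kappa,R)$, there is a signed measure $\nu_s$ with the properties stated in and before (3.3).*

*Proof.* It suffices to treat one order $p\le p_0$ by a measure that annihilates $q_\theta^{\otimes j}$ for every other $j\in\{0,\dots,p_0\}$, and then to add these measures. By (3.1), $q_\theta$ is linear in $R$, and

$$q_\theta(\kappa+b,R)=q_\theta(\kappa,R)+bD_\theta R,\qquad D_\theta R=(R,-e^{-\theta z^{(1)}}\dot R,0,0).$$

*Step 1: elementary measures.* Consider a product

$$b(t,z)\,R_1(t_1,z_1)\prod_{i=2}^pg_i(z_i),$$

where $b$ vanishes outside the support of $\chi$. Define its *cost* as $\|b\|_\alpha\|R_1\|_*\prod\|g_i\|_\infty$. By scaling, suppose that each of these norms is one. Put $R_i=g_iR$ for $i\ge2$.

At the state $(\kappa+yb,\ y_0R+\sum_{i=1}^py_iR_i)$, the tensor $q_\theta^{\otimes j}$ is a polynomial in $(y,y_0,\dots,y_p)$, homogeneous of degree $j$ in $(y_0,\dots,y_p)$. Its coefficient of $yy_1\cdots y_p$ vanishes unless $j=p$. For $j=p$, the coefficient is the sum, over permutations of the observations $x_1,\dots,x_p$, of

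$$\sum_{l=1}^p(bD_\theta R_l)(x_l)\prod_{i\ne l}q_\theta(\kappa,R_i)(x_i).\tag{3.4}$$

By Lagrange interpolation, this coefficient is a fixed linear combination of the values of the polynomial on a fixed grid. The grid can be placed in any prescribed neighbourhood of $(0,1,0,\dots,0)$. We thus obtain a signed measure on states within $c_*/p_0$ of $s$, independent of $\theta$, whose total variation is $O(\text{cost})$.

Now let $\Phi(t,z;t_1,z_1,\dots,z_p)$ be a finite sum of such products, and add the corresponding measures. Write $(t_i,z_i)$ for the time and covariate of $x_i$. The term $l=1$ of (3.4) becomes

$$(D_\theta\Phi)(x_1)\prod_{i\ge2}q_\theta(s)(x_i),$$

where $D_\theta$ acts in $(t_1,z_1)$, after which $(t,z)$ is set to $(t_1,z_1)$. A term with $l\ge2$ vanishes if $x_l$ is a survivor. Otherwise it is

$$O(|\Phi|+|\partial\Phi/\partial t_1|),\quad\text{evaluated at }(t,z)=(t_l,z_l).\tag{3.5}$$

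*Step 2: interpolation in the covariates.* Rescale $Q$ to the unit cube, so that $z$ and $z_i$ become $u$ and $u_i$. Put $v_i=u_1-u_i$, and let $\mathcal W$ be the set of $(w_2,\dots,w_p)\in[0,\infty)^{p-1}$ with $\prod(1+w_i)\le L^2$. Define

$$\Omega(u)=\int_{\mathcal W}\prod_{i=2}^p(u-u_i)'v_i\,e^{-w_i|v_i|^2}\,dw,\qquad\omega=\Omega(u_1),$$

with $\Omega=\omega=1$ if $p=1$. Then $\Omega(u_i)=0$ for $i\ge2$. Since $\int_0^\infty|v|^2e^{-w|v|^2}dw=1$ for $v\ne0$, we have $0\le\omega\le1$. The integral of $|v|^2e^{-w|v|^2}$ over $[-1,1]^d$ is $O\{(1+w)^{-1-d/2}\}$. Therefore

$$\int(1-\omega)\,du_1\cdots du_p\lesssim\int_{\mathcal W^c}\prod(1+w_i)^{-1-d/2}\,dw\lesssim L^{-d+\eta}.\tag{3.6}$$

Say that a function has *size* at most $a$ if it is a uniform limit of finite sums $\sum_lc_lP_l(u)\prod_ig_{li}(u_i)$, where $\sum|c_l|\le a$, $|g_{li}|\le1$, and the $P_l$ are monomials of degree less than $p$. For a standard normal vector $V$,

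$$e^{-w|v|^2}=E\cos(\sqrt{2w}\,V'v).$$

Differentiating once and twice in $v$ shows that, for $w\ge1$, the coordinates of $v_ie^{-w|v_i|^2}$ have size $O(w^{-1/2})$, and $|v_i|^2e^{-w|v_i|^2}$ has size $O(w^{-1})$. For $w\le1$ both have size $O(1)$, as is seen by expanding the polynomial factor. Since $\int_{\mathcal W}\prod(1+w_i)^{-1}dw\le(2\log L)^{p-1}$, it follows that

$$\operatorname{size}(\Omega)\lesssim L^{1+\eta},\qquad\operatorname{size}(1-\omega)\lesssim L^\eta.\tag{3.7}$$

*Step 3: the two time scales.* Choose smooth functions $\chi_j(t)$ with $\sum\chi_j^2=1$ on $[0,1]$. Their supports are to have length $O(\tau)$ and bounded overlap, and their derivatives of order $i\le k$ are to be $O(\tau^{-i})$. Put $\Xi(t,t_1)=\sum_j\chi_j(t)\chi_j(t_1)$, and take

$$\Phi=z^{(1)}\kappa(t,z)\chi(z)\,\{R(t,z_1)-R(t_1,z_1)\}\,\{\Omega(u)+(1-\omega)\Xi(t,t_1)\}.$$

Replacing $\Omega$ and $1-\omega$ by the finite sums in (3.7) changes $\Phi$ and $\partial\Phi/\partial t_1$ by as little as we wish. We may therefore calculate with $\Phi$ itself.

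At $(t,z)=(t_1,z_1)$ we have $\Phi=0$ and $\partial\Phi/\partial t_1=-z^{(1)}\kappa\dot R$. Thus $D_\theta\Phi=\partial_\theta q_\theta(s)$. Summed over permutations, the term $l=1$ equals $(p-1)!\,\partial_\theta q_\theta(s)^{\otimes p}$.

For $l\ge2$ the factor $\Omega(u_l)$ vanishes. The expression (3.5) is then $O(1-\omega)$, because the difference of the values of $R$ is $O(\tau)$ on the support of $\Xi$. It is zero unless $|t_l-t_1|\lesssim\tau$. By (3.6) and (3.2), its squared norm is $\lesssim\tau L^{-d+\eta}\le n^{2r-1+\eta}$. Division by $(p-1)!$ gives (3.3).

It remains to bound the cost. We use the inequality $\|g\tilde g\|_\alpha\lesssim\|g\|_\alpha\|\tilde g\|_\infty+\|g\|_\infty\|\tilde g\|_\alpha$ ([8], Appendix A). Since $\|R\|_*\lesssim1$, it is enough to treat one term $a(t)g(z)$ of $R$ with $|a|_\tau,\|g\|_\infty\le1$. Then $\|a\|_\alpha\lesssim\tau^{1-\alpha}\le h^{-\alpha}$. The part of $\Phi$ containing $\Omega$ consequently has cost $O(h^{-\alpha}L^{1+\eta})$.

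For the other part, choose $t_j^*$ in the support of $\chi_j$ and independent random signs $\zeta_j$. Put

$$F=\sum_j\zeta_j\chi_j\{a-a(t_j^*)\},\qquad G=\sum_j\zeta_j\chi_j.$$

Then

$$\{a(t)-a(t_1)\}\Xi(t,t_1)=E\big[\{F(t)/\tau\}\{\tau G(t_1)\}-G(t)F(t_1)\big].$$

The functions $F/\tau$ and $G$ are bounded and have Hölder norms $O(\tau^{-\alpha})$, while $|F|_\tau+|\tau G|_\tau\lesssim1$. This part therefore has cost $O\{(h^{-\alpha}+\tau^{-\alpha})L^\eta\}$. By (3.2), the total cost is $O(n^{r+\eta})$. □

## 4. The two-sample problem and the cumulative baseline hazard

We now show that the cubic identity (2.1) sets the rate when $d=0$. Write $\Lambda_0(t)=\int_0^t\lambda_0$.

**Theorem 4.1.** *Let $d=0$ and $\alpha<1/2$.*

(i) *$\mathcal R_n\gtrsim n^{-3\alpha/(2\alpha+2)}$.*

(ii) *For every $\eta>0$, the minimax root mean squared error for $\Lambda_0(1)$ under (a)–(c) is $\gtrsim n^{-\alpha(1+\eta)}$, even if $\beta_0$ is known to be zero.*

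**Remark.** Here $3\alpha/(2\alpha+2)>\alpha$. By Theorem 2.2, the hazard ratio can thus be estimated more accurately than $\Lambda_0(1)$ by a power of $n$. For constant $\pi$, both are root-$n$ estimable [5].

*Proof of Theorem 4.1.* Divide time into windows of length $\tau$, with $n\tau\to0$, and let $f=1/2$. All hazards will be constant on the middle half of each window and zero elsewhere. Their values are drawn independently from window to window. On the middle halves, $\pi$ will be constant in $t$ and within $O(\vartheta)$ of $1/2$, where $\vartheta=c\tau^\alpha$. Linear interpolation then gives condition (c) if $c$ is small.

The windows interact only through $R(t,z)=\frac12\exp(-\int_0^tH_z)$, where $H_z$ is the total hazard in group $z$. Replace $R$ by $\bar R=\frac12\exp(-\int_0^tEH_z)$ in the Poisson intensities, keeping the hazards that multiply it. Independence gives $E(R-\bar R)^2\lesssim\tau$. The squared Hellinger distance between Poisson processes is at most the squared $L^2$ distance between the square roots of their intensities. By convexity, the replacement changes each mixture by $O(n\tau)=o(1)$ in $d_H^2$. The windows are now independent cells with $m\asymp n\tau$. The two priors below will share the same $\bar R$.

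For (i), take $\tau\asymp n^{-3/(2\alpha+2)}$ and $\beta_0=\gamma\vartheta$. A window is described by $x=(a,H_0,H_1)\in[1,2]\times[3,4]^2$ and $(y_1,y_2)\in[-1,1]^2$. Set

$$2\pi_0=1+\frac{\vartheta y_2}{H_0},\qquad2\pi_1=e^{-\gamma\vartheta}\Big(1+\frac{\vartheta y_1}a\Big)\Big(1+\frac{\vartheta y_2}{H_0}\Big),\qquad\lambda_0=\frac a{2\pi_0},$$

where $\pi_z=\pi(\cdot,z)$. Choose $\mu$ so that the total hazards are $H_0$ and $H_1$. The observable hazards $(A,V,H)$ in the two groups are

$$\Big(\frac a2,\frac{H_0+\vartheta y_2}2,H_0\Big),\qquad\Big(\frac{a+\vartheta y_1}2,\frac{H_1+\vartheta y_3}2,H_1\Big),\tag{4.1}$$

where

$$y_3=H_1(2\pi_1-1)/\vartheta=H_1(y_1/a+y_2/H_0-\gamma)+O(\vartheta).$$

Let $\psi_{\vartheta,\gamma}$ be the vector of all monomials of degree at most two in $(x,y_1,y_2,y_3)$ that contain some $y_i$. Regard it as a function on the box of $(x,y_1,y_2)$. As $(\vartheta,\gamma)\to0$, it converges uniformly to a function $\psi$, in which $y_3=H_1(y_1/a+y_2/H_0)$.

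We claim that no nontrivial linear combination of the components of $\psi$ is a function of $x$ alone. Such a combination has the form $\sum_iL_i(x)y_i+Q(y)$, with $L_i$ affine and $Q$ a quadratic form. If it depends only on $x$, its parts of degree one and two in $(y_1,y_2)$ both vanish. The first gives

$$aL_1=H_0L_2=-H_1L_3.$$

This polynomial has degree at most two and is divisible by $aH_0H_1$, so it is zero. The second forces $Q$ to vanish on a subset of $\mathbb R^3$ with nonempty interior. This proves the claim.

Let $E_u$ denote expectation under the uniform law on the box, and put $\psi^\circ=\psi-E_u(\psi\mid x)$. By the claim, $E_u(\psi\psi^{\circ\prime})=E_u(\psi^\circ\psi^{\circ\prime})$ is invertible. For small $(\vartheta,\gamma)$, the linear equation

$$E_u\{\psi_{\vartheta,\gamma}(1+\psi^{\circ\prime}v)\}=E_u\psi$$

therefore has a solution $v$ small enough that $1+\psi^{\circ\prime}v$ is a probability density. Under this density $x$ remains uniform.

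Use these densities with $\gamma=0$ and with a small fixed $\gamma>0$. The hazards (4.1) have the same first and second moments under both, so $\Delta_1=\Delta_2=0$. They lie within $O(\vartheta)$ of a function of $x$, whose law is common to the priors. Hence $\|\Delta_p\|\le c_5^p\vartheta$ for all $p$ and some constant $c_5$. Lemma 2 gives

$$d_H^2\lesssim\tau^{-1}(n\tau)^3\vartheta^2+o(1)\lesssim c^2+o(1),$$

which proves (i).

For (ii), take $\tau\asymp n^{-1-\eta}$ and make the groups identical by setting $\gamma=y_1=0$ and $H_1=H_0$. The hazards (4.1) are then linear in $(a,H_0,y_2)$, whereas

$$\lambda_0=a-\vartheta ay_2/H_0+O(\vartheta^2).$$

On the box of $(a,H_0,y_2)$, let $g$ be the residual of $ay_2/H_0$ after $L^2$ projection on the polynomials of degree at most $p_0=\lceil1/\eta\rceil+1$. It is bounded and nonzero.

For small $c'>0$, the densities $1\pm c'g$ have equal moments through order $p_0$. Thus $d_H^2\lesssim\tau^{-1}(n\tau)^{p_0+1}+o(1)\to0$. The prior means of $\Lambda_0(1)$ differ by $c'\vartheta E_ug^2+O(\vartheta^2)$. Its prior variances are $O(\tau)=o(\vartheta^2)$, because $\alpha<1/2$. The testing argument gives a lower bound of order $\vartheta\asymp n^{-\alpha(1+\eta)}$. □

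## 5. Discussions

Theorem 2.1 measures how much has to be known about the missing process. Under (a)–(c), smoothness of order $(d+1)/2$ is necessary and sufficient for the usual rate, and no parametric model is needed. For a two-sample comparison this is a very weak requirement. With many continuous covariates it is a strong one, and (1.3) gives the loss when it fails. Types I and II missingness have the same rates, since the upper bound allows withdrawals and the lower bounds do not use them.

In the intermediate range we have determined the exponent, leaving a possible factor $n^{o(1)}$. Our class allows $f$ and $\lambda_0$ to vanish on parts of their domains. The upper bound covers such laws, and the lower bounds use them, as does the design in the variance lower bound of [7]. We have not proved the lower bounds for the subclass in which both are bounded away from zero.

The estimator uses $\alpha$ and $K$, and it discards many subjects in order to simplify the analysis. No claim is made about its efficiency or its small-sample behaviour. Adaptation to $\alpha$ and the time-varying covariates permitted in [5] are not treated here.
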